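# One-Bit Quantization Design for Compressed Sensing: One Bit Is Exactly Half a Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing error bounds for sparse recovery from one-bit measurements with random thresholds are accurate only up to constant or logarithmic factors. This paper gives an exact analysis. Suppose that the thresholds deviate symmetrically from the unquantized measurements. For every sampling matrix, the output of consistent $\ell_1$-minimization then has the same distribution as the output of $\ell_1$-minimization with two-sided constraints on a random half of the rows. Hence the probability of stable one-bit recovery equals the probability that basis pursuit succeeds from a random half of the unquantized data. The identity extends to arbitrary independent thresholds, noisy measurements and general convex decoders. For Gaussian matrices we determine the asymptotic reconstruction error, including its constant. We also weaken the condition of Fang, Shen and Li for $\ell_0$-minimization.

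## I. Introduction

Compressed sensing [1], [2] seeks a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries from the measurements
$$y=Ax,\tag{1}$$
where $A$ is an $m\times n$ sampling matrix. A digital system cannot store $y$ itself. The simplest converter is a comparator with thresholds $\tau\in\mathbb R^m$, which keeps only
$$b=\operatorname{sign}(y-\tau).\tag{2}$$

Boufounos and Baraniuk [3] introduced this model with $\tau=0$, in which case the norm of $x$ is lost. Fang, Shen and Li [4] asked how the thresholds should be chosen. They set $\tau=y-\delta$, where $\delta$ has random signs, and gave a condition on $m$ under which the sparsest consistent vector lies within a multiple of $\|\delta\|_2$ of $x$. Their matrix may be deterministic, but their decoder is combinatorial. They left a guarantee for $\ell_1$-minimization open.

Later work has mostly used random matrices. We quote its rates without logarithmic factors. For Gaussian matrices and thresholds, consistent $\ell_1$ programs were shown to attain the errors $(K/m)^{1/5}$ in [5] and $(K/m)^{1/4}$ in [6]. The latter paper also obtains exponential decay by adapting the thresholds over many rounds. Convex decoders for sub-Gaussian rows were analyzed in [7]–[9], and restricted isometries with dithered multi-bit quantizers in [10], with rates up to $(K/m)^{1/2}$. The best possible non-adaptive rate is $K/m$ [11], [13]. It was reached with a non-convex iteration by Matsumoto and Mazumdar [12], extended to sub-Gaussian rows with random thresholds by Chen and Yuan [13], and made instance optimal by Chen and Maleki [14]. For unquantized data, the number of measurements that $\ell_1$-minimization needs is known precisely [15]. None of the one-bit results above locates the corresponding transition or identifies the constant in the error.

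In this paper we replace bounds by identities. The main result is an equality in distribution between one-bit decoding and decoding from two-sided constraints, with no assumption on $A$ or $x$. It answers the $\ell_1$ question of [4] with an exact formula for the probability of stable recovery. In particular, the phase transition of basis pursuit moves by a factor of exactly two. For Gaussian matrices and $\mathcal N(0,\sigma^2)$ deviations, we further show that the error in the oversampled sparse regime is asymptotic to
$$\frac{4\pi}{3}\,\sigma\,\frac{K\ln(n/K)}{m}.$$
A similar formula holds for thresholds drawn without knowledge of $y$. To our knowledge these results are new.

Several ideas have earlier sources. A factor of two for random half-spaces through the origin appears in the theorems of Wendel [16] and Cover [17]. The closest relatives of our identity that we know concern the limit $\delta=0$. They are Lawrence's theory of the orthants met by a convex set [18], and the correspondence between sign patterns and active sets in strictly convex programs [19], [20]. Our proof exchanges one row at a time, as in Lindeberg's method. The Gaussian computation uses Gordon's inequality [21] in the manner of [22], [23], together with a subdifferential estimate as in [24]. The $\ell_0$ result refines the orthant count of [4], [11] by the Occam argument of learning theory [25].

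Section II defines the decoders and recalls the theorem of [4]. Section III states and discusses the results. Sections IV–VII contain the proofs, and Section VIII concludes.

## II. Problem Formulation

Let $a_i^T$ be the rows of $A$, and let $A_S$ consist of the rows indexed by $S\subseteq[m]$. We put $\operatorname{sign}(t)=1$ for $t>0$ and $\operatorname{sign}(t)=-1$ otherwise. We write $t_+=\max(t,0)$, and $\log$ has base two. Set
$$\tau=y-\delta,\qquad d_i=|\delta_i|,\qquad \epsilon=\|\delta\|_2 .$$
We call $\delta$ *symmetric* if its entries are independent and almost surely nonzero, and each $\delta_i$ has the law of $-\delta_i$. Given $d$, its signs are then independent and uniform.

The two basic decoders are
$$\min_z\|z\|_0\quad\text{s.t.}\quad \operatorname{sign}(Az-\tau)=b\tag{3}$$
and the linear program
$$\min_z\|z\|_1\quad\text{s.t.}\quad b_i(a_i^Tz-\tau_i)\ge0,\quad i\in[m].\tag{4}$$
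Unless stated otherwise, ties in a convex program are broken by taking the minimizer of least Euclidean norm.

The theorem of [4] assumes that, for some $2K\le\kappa\le m$ and $\mu>0$,
$$\|A_Ru\|_2^2\ge\mu\|u\|_2^2\quad\text{for all }|R|=\kappa\text{ and all }2K\text{-sparse }u.\tag{5}$$
It also assumes that the $\delta_i$ are independent, each being positive or negative with probability $1/2$. It concludes that (3) has error at most $\epsilon/\sqrt\mu$ with probability at least $1-\eta$, provided that
$$m\ge2K\log\frac{en}{2K}+2K\log\frac{e(m-\kappa+1)}{K}+(\kappa-1)\log\frac{2em}{\kappa-1}+\log\frac1\eta.\tag{6}$$

We place (4) in a larger family. Let $f:\mathbb R^n\to(-\infty,\infty]$ be closed and convex with bounded sublevel sets. Let $\rho:[0,\infty)\to[0,\infty]$ be closed and convex with $\rho(0)=0$. For closed intervals $J=(J_1,\dots,J_m)$, possibly unbounded, let $Z(J)$ be the least-norm minimizer of
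$$f(z)+\sum_{i=1}^m\rho\big(\operatorname{dist}(a_i^Tz,J_i)\big).\tag{7}$$
If (7) is identically infinite, $Z(J)$ is a special symbol $*$.

The bit $b_i$ places $y_i$ in the half-line
$$H_i=\{t:\ b_i(t-\tau_i)\ge0\},$$
so $Z(H)$ is a one-bit decoder. It is (4) when $f=\|\cdot\|_1$ and $\rho=\infty$ on $(0,\infty)$. It is the program of [8] when $f$ is the indicator function of a compact convex set and $\rho(s)=s$.

## III. One-Bit Quantization Design: Exact Analysis

The first result says that a convex decoder is affected by a random quantizer only through the probabilities $P(t\in J_i)$. The vector $y$ is arbitrary here, so it may contain noise.

**Theorem 1.** *Fix $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$, $f$ and $\rho$.*

*(a) Let $J$ and $J'$ each consist of $m$ independent random closed intervals, with $y_i\in J_i$ and $y_i\in J_i'$. If*
$$P(t\in J_i)=P(t\in J_i')\quad\text{for all } i \text{ and } t,\tag{8}$$
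*then $Z(J)$ and $Z(J')$ have the same distribution.*

*(b) Let $y=Ax$, let $\delta$ be symmetric, and let $S$ be a uniformly random subset of $[m]$, independent of $\delta$. Given $d$, the solution $\hat x$ of (4) has the same distribution as the solution $\tilde x$ of*
$$\min_z\|z\|_1\quad\text{s.t.}\quad|a_i^Tz-y_i|\le d_i,\quad i\in S.\tag{9}$$

We next compute the probability of an error bound of the form studied in [4]. Let $z_S$ be the basis pursuit solution, which minimizes $\|z\|_1$ subject to $A_Sz=A_Sx$. Define
$$p(A,x)=2^{-m}\,\#\{S\subseteq[m]:\ z_S=x\}$$
and, for a set $R$ of rows,
$$\mu(R)=\inf\big\{\|A_Rh\|_2^2/\|h\|_2^2:\ h\ne0,\ \|x+h\|_1\le\|x\|_1\big\}.$$

**Theorem 2.** *Let $A$ and $x\neq0$ be arbitrary, let $y=Ax$, and let $\delta$ be symmetric. All probabilities below are conditional on $d$.*

*(a) There are $\lambda,c>0$, depending only on $A$ and $x$, such that $P(\|\hat x-x\|_2\le\lambda\epsilon)\ge p(A,x)$. Whenever $\lambda\epsilon<c$,*
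$$P\big(\|\hat x-x\|_2\le\lambda\epsilon\big)=p(A,x),\qquad P\big(\|\hat x-x\|_2>c\big)=1-p(A,x).\tag{10}$$

*(b) For every $r>0$,*
$$P\big(\|\hat x-x\|_2\le r\big)\ge P\big(\|\delta_R\|_2\le r\sqrt{\mu(R)}\ \text{ for some nonempty }R\subseteq S\big).\tag{11}$$

For Gaussian matrices the error itself can be computed. Let $g\sim\mathcal N(0,1)$. For a fixed random variable $D$, independent of $g$ and with $P(D=0)=0$, put
$$\varphi(r)=\big(E(rg-|D|)_+^2\big)^{1/2}.$$

**Theorem 3.** *Let $n\to\infty$ with $K/n\to0$. Let $x$ have exactly $K\ge1$ nonzero entries, the smallest of magnitude $x_{\min}$. Let $A$ have independent $\mathcal N(0,1)$ entries, let $y=Ax$, and let $\hat x$ be any solution of (4). Put*
$$\alpha_n=\frac{m}{2K\ln(n/K)}.$$
*In (a)–(c), the $\delta_i$ are independent copies of $D$, independent of $A$.*

*(a) If $\alpha_n\to\alpha\in(0,2)$ and $\sqrt K x_{\min}\ge r$ for a fixed $r>0$, then*
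$$\|\hat x-x\|_2\ge\big(1-\sqrt{\alpha/2}\big)r-o_P(1).$$

*In each of the remaining cases, $\|\hat x-x\|_2/r_n\to1$ in probability, provided that $\sqrt Kx_{\min}\ge r_n$.*

*(b) If $\alpha_n\to\alpha\in(2,\infty)$, take $r_n$ to be the unique minimizer of $\sqrt\alpha\,\varphi(r)-r$ over $r\ge0$.*

*(c) If $\alpha_n\to\infty$ and $D$ has a bounded density $q$ that is continuous and positive at $0$, take*
$$r_n=\frac{2\sqrt{2\pi}}{3\,q(0)}\,\frac{K\ln(n/K)}{m}.$$

*(d) Suppose instead that the $\tau_i$ are independent, uniform on $[-L,L]$ and independent of $A$, with $L\ge3\sqrt{\ln m}\,\|x\|_2$. If $\alpha_n\to\infty$, take*
$$r_n=\frac{4\sqrt{2\pi}}{3}\,L\,\frac{K\ln(n/K)}{m}.$$

The decoder (3) is not convex, so it needs a separate statement.

**Theorem 4.** *Let $x$ be $K$-sparse, let $y=Ax$, and assume (5). Let the $\delta_i$ be independent with $P(\delta_i>0)=P(\delta_i<0)=1/2$. With probability at least $1-\eta$, every solution of (3) lies within $\epsilon/\sqrt\mu$ of $x$, provided that*
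$$m\ge\log\binom nK+K\log\frac{em}K+(\kappa-1)\log\frac{em}{\kappa-1}+\log\frac1\eta.\tag{12}$$
*If $\delta$ is symmetric, it suffices that*
$$m\ge\log\binom nK+K\log\frac{2em}K+\kappa-1+\log\frac1\eta.\tag{13}$$

*Remark 1 (phase transitions):* Suppose that the rows of $A$ are i.i.d., and let $P_k$ be the probability that basis pursuit recovers $x$ from $k$ of them. Then
$$E\,p(A,x)=2^{-m}\sum_{k=0}^m\binom mkP_k .$$
A sharp transition of $P_k$ at $k^*\to\infty$ thus becomes a sharp transition of stable one-bit recovery at $m=2k^*$. For Gaussian rows, $k^*$ is the statistical dimension of the descent cone [15], whatever the ratio $K/n$. Universality theorems such as [26] carry over in the same way.

*Remark 2 (deterministic matrices):* Let $x$ be $K$-sparse. Suppose, as in [4, Remark 1], that all $\kappa\times n$ submatrices of $A$ are restricted isometries of order $2K$, and let their constants be at most $\gamma<4/\sqrt{41}$. Then $\mu(R)\ge c_\gamma>0$ for $|R|\ge\kappa$ [27, Thms. 4.25 and 6.13]. Put
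$$m_0=\big\lceil2\kappa+2\sqrt{\kappa\ln(1/\eta)}+2\ln(1/\eta)\big\rceil,$$
and assume $m\ge m_0$. Let $M$ index the $m_0$ smallest $d_i$. Hoeffding's inequality gives $|S\cap M|\ge\kappa$ with probability at least $1-\eta$. By (11), the error of (4) is at most $\|\delta_M\|_2/\sqrt{c_\gamma}$ with probability at least $1-\eta$. Unlike (6), this condition involves $n$ only through $\kappa$, and the bound involves only the smallest deviations.

*Remark 3 (other thresholds):* Theorem 1 does not need thresholds centered at $y$. For any independent $\tau_i$, take independent $U_i$ uniform on $[0,1]$ and put
$$J_i'=\{t:\ P(t\notin H_i)\le U_i\}.$$
These intervals satisfy (8) with $J=H$, so they give an exactly equivalent decoding problem. The theorem also compares different quantizers. If $\delta_i$ is uniform on $[-w,w]$, then $P(t\in H_i)=\frac12+\frac12(1-|t-y_i|/w)_+$. Hence the $m$ bits are equivalent to a uniformly dithered quantizer of step $w$ applied to a random half of the rows.

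*Remark 4 (choice of the deviations):* For $D\sim\mathcal N(0,\sigma^2)$, Theorem 3(c) gives the constant $4\pi/3$ quoted in the introduction. In contrast, the bound $\epsilon/\sqrt\mu$ is at least $(1-o_P(1))\sigma$, because $\mu\le\|Ae_1\|_2^2$. For $D=\pm a$, put $s=a/r_n$. The minimizer in Theorem 3(b) solves $\alpha P(g>s)^2=E(g-s)_+^2$, so $r_n\sim a/\sqrt{2\ln\alpha}$ as $\alpha\to\infty$. This agrees with the weak dependence on $m$ seen in the experiments of [4]. Under heavy oversampling, the quantity to design for is the density of the deviations at zero.

*Remark 5 (the $\ell_0$ condition):* When $n\ge2K$ and $m-\kappa+1\ge2K$, condition (6) implies (12). Indeed, $\binom nK\le(en/2K)^{2K}$, and
$$K\log\frac{em}K\le K\log\frac{e(m-\kappa+1)}K+\kappa-1 .$$
Both (12) and (13) halve the leading coefficient of $\log n$. Condition (13) also removes the logarithmic factor from the term in $\kappa$.

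*Remark 6 (scope):* As in [4], the signal is fixed before the thresholds are drawn. We do not claim the uniformity over signals, or the robustness to adversarial bit flips, obtained in [7], [8], [13]. Our failure statements concern the decoder (4) and not all estimators. This matters because thresholds close to $y$ themselves carry information about $x$.

## IV. Proof of Theorem 1

For a closed convex function $G$ with bounded sublevel sets, let $\operatorname{sel}(G)$ be its unique minimizer of least norm, or $*$ if $G\equiv\infty$. The objective (7) is jointly lower semicontinuous in $z$ and the endpoints of the intervals. Hence $Z$ is measurable [28, Ch. 14].

The key fact is that only one end of an interval can influence the decoder, and that the other rows decide which end.

**Lemma 1.** *Let $z_0=\operatorname{sel}(G)\ne*$, and let $a\in\mathbb R^n$ and $y_0\in\mathbb R$. For $-\infty\le l\le y_0\le u\le\infty$, put*
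$$F_u^+(z)=\rho\big((a^Tz-u)_+\big),\qquad F_l^-(z)=\rho\big((l-a^Tz)_+\big).$$
*If $a^Tz_0\ge y_0$, then $\operatorname{sel}(G+F_u^++F_l^-)=\operatorname{sel}(G+F_u^+)$. If $a^Tz_0<y_0$, then $\operatorname{sel}(G+F_u^++F_l^-)=\operatorname{sel}(G+F_l^-)$.*

*Proof:* By reflection, it suffices to treat the case $a^Tz_0\ge y_0$. If $G+F_u^+\equiv\infty$, both sides equal $*$. Otherwise let $z_1=\operatorname{sel}(G+F_u^+)$.

We claim that $a^Tz_1\ge y_0$. Suppose not. Then $z_1\ne z_0$, and for small $\theta>0$ the point $z_\theta=(1-\theta)z_1+\theta z_0$ also satisfies $a^Tz_\theta<y_0$. So $F_u^+$ vanishes at both $z_1$ and $z_\theta$. There are two cases.

- If $G(z_0)<G(z_1)$, convexity gives $G(z_\theta)<G(z_1)$.
- If $G(z_0)=G(z_1)$, then $\|z_0\|_2<\|z_1\|_2$ by the choice of $z_0$. Hence $G(z_\theta)\le G(z_1)$ and $\|z_\theta\|_2<\|z_1\|_2$.

Both cases contradict the choice of $z_1$, which proves the claim.

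It follows that $F_l^-(z_1)=0$. Since $F_l^-\ge0$, the point $z_1$ minimizes $G+F_u^++F_l^-$. Moreover, every minimizer of this sum minimizes $G+F_u^+$. So $z_1$ has the least norm among them. ∎

We now prove (a). Let $l_i\le u_i$ be the endpoints of $J_i$, and $l_i'\le u_i'$ those of $J_i'$. For $t\ge y_i$, we have $t\in J_i$ exactly when $u_i\ge t$. By (8), $u_i$ and $u_i'$ therefore have the same law. Likewise $l_i$ and $l_i'$ have the same law.

Take $J$ and $J'$ independent of each other, and define
$$Z_i=Z(J_1',\dots,J_i',J_{i+1},\dots,J_m),\qquad0\le i\le m.$$
Fix $i\ge1$, and condition on the $m-1$ intervals shared by $Z_{i-1}$ and $Z_i$. Let $G$ be the sum of $f$ and their penalties. If $G\equiv\infty$, both outputs are $*$. Otherwise $z_0=\operatorname{sel}(G)$ is fixed by the conditioning.

The penalty of an interval with endpoints $l\le u$ is $F_u^++F_l^-$, so Lemma 1 applies with $a=a_i$ and $y_0=y_i$. If $a_i^Tz_0\ge y_i$, it gives
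$$Z_{i-1}=\operatorname{sel}(G+F^+_{u_i}),\qquad Z_i=\operatorname{sel}(G+F^+_{u_i'}).$$
The variables $u_i$ and $u_i'$ have the same law and are independent of the conditioning. So $Z_{i-1}$ and $Z_i$ have the same conditional law. If $a_i^Tz_0<y_i$, the same argument applies to $l_i$ and $l_i'$. Hence $Z_0,\dots,Z_m$ all have the same law, which proves (a).

For (b), fix $d$. The half-line $H_i$ is $[y_i-d_i,\infty)$ or $(-\infty,y_i+d_i]$, each with probability $1/2$. Put $J_i'=[y_i-d_i,y_i+d_i]$ for $i\in S$, and $J_i'=\mathbb R$ otherwise. Both $H_i$ and $J_i'$ contain $t$ with probability $1$ if $|t-y_i|\le d_i$, and with probability $1/2$ if not. Thus (a) applies. ∎

## V. Proof of Theorem 2

By Theorem 1(b), we may replace $\hat x$ by the solution $\tilde x$ of (9). We use the following theorem of Yen [29]. For a fixed matrix $M$, the least-norm point of $\{z:Mz\le\beta\}$ is a Lipschitz function of $\beta$ on the set where this polyhedron is nonempty.

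Fix $S$, and let $v(d)$ be the optimal value of (9). If $z$ is feasible for (9), then $z-A_S^\dagger A_S(z-x)$ is feasible for (9) with $d=0$. Here $A_S^\dagger$ is the pseudoinverse. Therefore
$$0\le v(0)-v(d)\le\sqrt n\,\|A_S^\dagger\|\,\epsilon .$$
The vector $\tilde x$ is the least-norm point of the polyhedron
$$\{z:\ |a_i^Tz-y_i|\le d_i\ \ (i\in S),\ \ \|z\|_1\le v(d)\}.$$
This polyhedron is defined by finitely many linear inequalities whose left-hand sides do not depend on $d$. At $d=0$, its least-norm point is $z_S$. There are finitely many $S$, so Yen's theorem gives $\lambda=\lambda(A,x)>0$ such that
$$\|\tilde x-z_S\|_2\le\lambda\epsilon\quad\text{for all }S\text{ and }d.$$

Let $2c$ be the smallest nonzero value of $\|z_S-x\|_2$. Such a value exists because $z_\emptyset=0\ne x$. If $z_S=x$, then $\|\tilde x-x\|_2\le\lambda\epsilon$. If $z_S\ne x$ and $\lambda\epsilon<c$, then $\|\tilde x-x\|_2\ge2c-\lambda\epsilon>c$. This proves (a).

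For (b), put $h=\tilde x-x$. Since $x$ is feasible for (9), we have $\|x+h\|_1\le\|x\|_1$. So for every $R\subseteq S$,
$$\sqrt{\mu(R)}\,\|h\|_2\le\|A_Rh\|_2\le\|\delta_R\|_2 .$$
If $R$ is nonempty and $\|\delta_R\|_2\le r\sqrt{\mu(R)}$, then $\mu(R)>0$, and hence $\|h\|_2\le r$. ∎

## VI. Proof of Theorem 3

### A. Preliminaries

In this section $g,g',g''$ are independent standard Gaussian vectors of the appropriate dimensions. "With high probability" means with probability tending to one. We repeatedly use the Gaussian Poincaré inequality: an $r$-Lipschitz function of $g$ has variance at most $r^2$. We also use Gordon's inequality in the following form.

**Lemma 2** ([21], [23, Thm. 3])**.** *Let $G$ be a matrix with independent $\mathcal N(0,1)$ entries. Let $U$ and $W$ be nonempty compact sets of unit vectors, and let $\beta_1$ and $\beta_2$ be continuous functions on them. For every $c\in\mathbb R$,*
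$$P\Big(\min_{u\in U}\max_{w\in W}\big[w^TGu+\beta_1(u)-\beta_2(w)\big]<c\Big)\le2P\Big(\max_{w\in W}\big[g^Tw-\beta_2(w)\big]+\min_{u\in U}\big[g'^Tu+\beta_1(u)\big]\le c\Big).$$

Let $T$ be the support of $x$, and put
$$t=\sqrt{2\ln(n/K)},\qquad\Delta=Kt^2,\qquad\Gamma(h)=\frac{\|x+h\|_1-\|x\|_1}{\sqrt K}.$$
Let $\partial$ be the subdifferential of $\|\cdot\|_1$ at $x$, and let
$$N(h)=\max_{v\in\partial}v^Th=\operatorname{sign}(x_T)^Th_T+\|h_{T^c}\|_1 .$$
By convexity and the Cauchy–Schwarz inequality,
$$\Gamma(h)\ge N(h)/\sqrt K\ge-\|h\|_2.\tag{14}$$

A *box* is a product $C$ of $m$ closed intervals that contain $0$. Consider a sequence of random boxes independent of $A$, and take the auxiliary Gaussian vectors independent of them. We say that the sequence has *profile* $\Psi$ if, for each $r>0$,
$$\Delta^{-1}E_g\operatorname{dist}(rg,C)^2\to\Psi(r)\in(0,\infty)\quad\text{in probability}.$$
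We then put $V(r)=\sqrt{\Psi(r)}-r$. Since $\Delta\to\infty$, the Poincaré inequality gives
$$\operatorname{dist}(rg,C)/\sqrt\Delta\to\sqrt{\Psi(r)}\quad\text{in probability}.\tag{15}$$
In particular $C\neq\mathbb R^m$ with high probability, and we work on this event.

Let $s(w)=\sup_{v\in C}w^Tv$, and let $W_C$ be the set of unit vectors with $s(w)<\infty$. Because $C$ is a box, $W_C$ is compact and $s$ is continuous on it. By convex duality,
$$\max_{w\in W_C}\big[w^Tv-s(w)\big]\ \begin{cases}=\operatorname{dist}(v,C),&v\notin C,\\ \le0,&v\in C.\end{cases}\tag{16}$$

### B. Matching Bounds on the Objective

**Lemma 3.** *Let $C$ have profile $\Psi$, and fix $r,\zeta>0$. With high probability, every $h$ with $Ah\in C$ and $\|h\|_2\ge r$ satisfies*
$$\Gamma(h)\ge\|h\|_2\big(V(r)/r-\zeta\big).$$

*Proof:* Consider
$$Y=\min_{\|u\|_2=1}\max_{w\in W_C}\big[w^TAu+tN(u)-s(w)/r\big].$$
We apply Lemma 2 conditionally on $C$. By (15) and (16),
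$$\max_{w\in W_C}\big[g^Tw-s(w)/r\big]=\sqrt\Delta\,\big(\sqrt{\Psi(r)}/r+o_P(1)\big).$$
For every unit $u$ and every $v\in\partial$, we have $g'^Tu+tN(u)\ge-\|g'+tv\|_2$. So the minimum over $u$ is at least $-\operatorname{dist}(-g',t\partial)$. Furthermore,
$$E\operatorname{dist}(-g',t\partial)^2=K(1+t^2)+(n-K)E(|g_1'|-t)_+^2\le\Delta+2K,$$
because $E(|g_1'|-t)_+^2\le e^{-t^2/2}=K/n$. By the Poincaré inequality, this distance is at most $\sqrt\Delta\,(1+o_P(1))$. Lemma 2 now gives
$$Y\ge\sqrt\Delta\,\big(V(r)/r-\zeta\big)$$
with high probability.

Suppose that $Ah\in C$ and $\|h\|_2\ge r$, and put $u=h/\|h\|_2$. Since $C$ is convex and contains $0$, we have $rAu\in C$. By (16), $tN(u)\ge Y$. The claim follows from (14) and $\sqrt\Delta=t\sqrt K$. ∎

**Lemma 4.** *Let $C$ have profile $\Psi$, and fix $r,\zeta>0$. If $\sqrt Kx_{\min}\ge r$, then with high probability some $h$ satisfies $Ah\in C$ and $\Gamma(h)\le V(r)+\zeta$.*

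*Proof:* Set $h_T=-(r/\sqrt K)\operatorname{sign}(x_T)$. This lowers the $\ell_1$-norm on $T$ by exactly $r\sqrt K$. Let $B$ consist of the columns of $A$ outside $T$. Then
$$Ah=rg+Bh_{T^c},$$
where $g$ is standard Gaussian and independent of $B$ and $C$. Choose $\theta\in(0,1)$ with $\sqrt{\Psi(r)}/\theta<\sqrt{\Psi(r)}+\zeta$, and put
$$\beta=\frac{\operatorname{dist}(rg,C)}{\theta t}.$$
By (15), it suffices to find $h_{T^c}$ with $\|h_{T^c}\|_1\le\beta$ and $Ah\in C$.

Suppose there is none. Then the compact convex set $\{rg+Bw:\|w\|_1\le\beta\}$ can be strictly separated from $C$. So some $u\in W_C$ satisfies
$$ru^Tg-s(u)>\beta\|B^Tu\|_\infty .$$
By (16), the left-hand side is at most $\beta\theta t$. Hence $\beta>0$ and $\|B^Tu\|_\infty<\theta t$. Also, $u$ belongs to the compact set
$$U=\{u\in W_C:\ s(u)\le ru^Tg\}.$$
Therefore $U$ is nonempty, and
$$\min_{u\in U}\max_{\|w\|_2=1}\big[w^TB^Tu-\theta t\|w\|_1\big]<0.\tag{17}$$

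We bound the probability of (17) by Lemma 2, conditionally on $g$ and $C$. The first comparison term is
$$\max_{\|w\|_2=1}\big[g'^Tw-\theta t\|w\|_1\big].$$
It equals $\|(|g'|-\theta t)_+\|_2$ whenever this norm is nonzero. The norm has variance at most one, and its second moment is at least
$$(n-K)P(|g_1'|\ge\theta t+1)=K(n/K)^{1-\theta^2-o(1)}.$$
So the first term, divided by $\sqrt\Delta$, tends to infinity in probability.

The second comparison term is $\min_{u\in U}g''^Tu$. For $u\in U$, the definition of $U$ and (16) give
$$-g''^Tu\le u^T(g-g'')-s(u)/r\le\operatorname{dist}\big(r(g-g''),C\big)/r .$$
This is $O_P(\sqrt\Delta)$, by (15) at the radius $\sqrt2\,r$. Thus the probability that $U$ is nonempty and the two terms have a nonpositive sum tends to zero. By Lemma 2, so does the probability of (17). ∎

### C. Location of the Minimizer

A vector $x+h$ is feasible for (4) exactly when $Ah$ lies in the box $C^0=\prod_i(H_i-y_i)$. Suppose that the following three conditions hold.

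1. There are boxes $C^-$ and $C^+$, both with profile $\Psi$, such that $C^-\subseteq C^0\subseteq C^+$ with high probability.
2. The function $V$, with $V(0)=0$, is continuous on $[0,\infty)$, tends to infinity, and has a unique minimizer $r_*>0$.
3. We have $\sqrt Kx_{\min}\ge r_*$.

We show that $\|\hat x-x\|_2\to r_*$ in probability.

Fix $\xi>0$, and let $v_*=V(r_*)<0$. Choose $\gamma>0$ such that $v_*+3\gamma<0$ and $V(r)\ge v_*+3\gamma$ whenever $|r-r_*|\ge\xi$. Lemma 4, applied to $C^-$ at $r_*$, shows that with high probability
$$\Gamma(\hat x-x)\le v_*+\gamma.\tag{18}$$

Put $r_0=-(v_*+3\gamma)$, and choose $r_1>r_0$ with $V(r_1)>0$. Consider any $h$ with $Ah\in C^+$. With high probability, the following bounds hold for all such $h$.

- If $\|h\|_2\le r_0$, then $\Gamma(h)\ge v_*+3\gamma$ by (14).
- If $\|h\|_2\ge r_1$, then $\Gamma(h)\ge0$ by Lemma 3 at $r_1$.
- If $r_0\le\|h\|_2\le r_1$, then $\Gamma(h)\ge V(\|h\|_2)-\gamma$.

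For the last bound, note that $V(r)/r$ is uniformly continuous on $[r_0,r_1]$. Take a finite grid starting at $r_0$ such that this function varies by at most $\gamma/(2r_1)$ on each cell. Apply Lemma 3 at every grid point with $\zeta=\gamma/(2r_1)$, and use the largest grid point not exceeding $\|h\|_2$.

Thus $\big|\|h\|_2-r_*\big|\ge\xi$ forces $\Gamma(h)\ge v_*+2\gamma$. By (18), this cannot hold for $h=\hat x-x$.

### D. The Four Cases

For $v\ge0$, let $\psi_r(v)=E(rg_1-v)_+^2$, so that $\psi_r(v)\le r^2/2$. The half-line $H_i-y_i$ contains $0$ and has its endpoint at distance $d_i$ from $0$. Hence
$$E_g\operatorname{dist}(rg,C^0)^2=\sum_{i=1}^m\psi_r(d_i).$$

*Cases (a) and (b).* By the law of large numbers, $C^0$ has profile $\Psi=\alpha\varphi^2$. The ratio $\varphi(r)/r$ increases from $0$ to $1/\sqrt2$ as $r$ runs from $0$ to $\infty$.

If $\alpha<2$, then (14) and Lemma 4 give
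$$\|\hat x-x\|_2\ge-V(r)-o_P(1)\ge\big(1-\sqrt{\alpha/2}\big)r-o_P(1).$$
This proves (a).

If $\alpha>2$, then $V$ is continuous, is negative just to the right of $0$, and tends to infinity. Write $X_r=(rg_1-|D|)_+$, so that $\varphi(r)=\|X_r\|_{L^2}$. Since $X_r$ is nonnegative and convex in $r$, Minkowski's inequality shows that $\varphi$ is convex. For $0<r<r'$, the variables $X_r$ and $X_{r'}$ are not proportional. Indeed, $X_r$ is not almost surely zero, and $X_r=0<X_{r'}$ with positive probability. So the convexity is strict on $(0,\infty)$, and the minimizer of $V$ is unique. Section VI-C with $C^\pm=C^0$ proves (b).

*Case (c).* Multiplying $x$ and $\delta$ by $\alpha_n$ multiplies the error by $\alpha_n$. After this rescaling, the sum $\Delta^{-1}\sum_i\psi_r(\alpha_nd_i)$ has mean
$$\int_{\mathbb R}\psi_r(|v|)\,q(v/\alpha_n)\,dv .$$
By dominated convergence, this tends to
$$2q(0)\,\frac{r^3E(g_1)_+^3}{3}=c_0r^3,\qquad c_0=\frac{4q(0)}{3\sqrt{2\pi}}.$$
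The variance of the sum is at most $r^2/(2\Delta)$ times its mean, so it tends to zero. The rescaled box therefore has profile $c_0r^3$.

The function $V(r)=\sqrt{c_0r^3}-r$ has the unique minimizer
$$r_*=\frac4{9c_0}=\frac{\sqrt{2\pi}}{3q(0)}.$$
Since $r_*/\alpha_n=r_n$, Section VI-C proves (c).

*Case (d).* By scaling, assume $L=1$. Here $\delta_i=y_i-\tau_i$ depends on $A$. Let $\delta_i'\in[-1,1)$ be congruent to $\delta_i$ modulo $2$. Given $A$, the $\delta_i'$ are independent and uniform, so they are independent of $A$.

Since $\|x\|_2\le1/(3\sqrt{\ln m})$, a union bound gives
$$P(\|y\|_\infty>1/2)\le2m^{-1/8}\to0.$$
Outside this event, $|\delta_i|\le3/2$ for all $i$. Then $|\delta_i'|<1/2$ implies $\delta_i=\delta_i'$, and $|\delta_i'|\ge1/2$ implies $|\delta_i|\ge1/2$.

We define $C^-$ and $C^+$ coordinate by coordinate. If $|\delta_i'|<1/2$, both use the half-line $\{v:\operatorname{sign}(\delta_i')(v+\delta_i')\ge0\}$. Otherwise $C^-$ uses $[-1/2,1/2]$ and $C^+$ uses $\mathbb R$. These boxes are independent of $A$, and $C^-\subseteq C^0\subseteq C^+$ with high probability.

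Now rescale by $\alpha_n$. For either box, $\Delta^{-1}E_g\operatorname{dist}(rg,C^\pm)^2$ differs from $\Delta^{-1}\sum_i\psi_r(\alpha_n|\delta_i'|)$ by at most $2\alpha_n\psi_r(\alpha_n/2)$, which tends to zero. So both boxes have the profile of case (c) with $q(0)=1/2$. Section VI-C proves (d). ∎

## VII. Proof of Theorem 4

A family of $M\ge K$ affine functions on $\mathbb R^K$ has at most
$$\sum_{j\le K}\binom Mj\le(eM/K)^K\tag{19}$$
sign patterns. To see this, subtract a small positive constant from every function. Each pattern that occurred before then occurs on an open cell of an arrangement of at most $M$ hyperplanes, and the usual cell count applies.

Since $x$ is feasible for (3), every solution $z$ is $K$-sparse. Put $h=z-x$, so that
$$\operatorname{sign}(Ah+\delta)=b=\operatorname{sign}(\delta).$$
If $\kappa$ rows satisfy $|a_i^Th|\le d_i$, then (5) gives $\mu\|h\|_2^2\le\epsilon^2$. So the conclusion can fail only if some consistent $K$-sparse $z$ satisfies
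$$|a_i^Th|>d_i\quad\text{for at least }m-\kappa+1\text{ indices }i.\tag{20}$$

On the rows in (20), we have $b_i=\operatorname{sign}(a_i^Th)$. Hence $b$ is within Hamming distance $\kappa-1$ of a pattern $\operatorname{sign}(A(z-x))$ with $z$ being $K$-sparse. The set of such patterns does not depend on $\delta$. By (19), applied on each support, it has at most $\binom nK(em/K)^K$ elements. Since $b$ is uniform on $\{\pm1\}^m$, the failure probability is at most
$$\binom nK\Big(\frac{em}K\Big)^K\Big(\frac{em}{\kappa-1}\Big)^{\kappa-1}2^{-m}.$$
Under (12), this is at most $\eta$.

Now let $\delta$ be symmetric, and condition on $d$. Consider the $2m$ functions
$$a_i^T(z-x)\pm d_i,\qquad i\in[m].$$
Over $K$-sparse $z$, they have at most $\binom nK(2em/K)^K$ sign patterns. Call row $i$ *decided* in a pattern if its two functions have the same sign. Every row in (20) is decided. On a decided row, consistency forces $b_i$ to equal the common sign.

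Given $d$, the vector $b$ is still uniform. So a fixed pattern with at least $m-\kappa+1$ decided rows is compatible with $b$ with probability at most $2^{-(m-\kappa+1)}$. A union bound over the patterns shows that (13) suffices. ∎

## VIII. Conclusion

For a convex decoder, a comparator whose threshold falls on a random side of the measurement is equivalent to a two-sided constraint that is available half of the time. This holds for every matrix and every signal. It gives the exact probability of stable $\ell_1$ recovery, and it shows that one-bit quantization with such thresholds doubles the number of measurements that basis pursuit needs. For Gaussian matrices we also found the asymptotic error with its constant, both for thresholds near the data and for uniform thresholds chosen in advance. Whether that constant persists for other ensembles, and whether the identity has an analogue under bit flips, are left open.
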